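# One Look-Up Table Suffices: Pilot-Free Estimation of Cosine Similarity from Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosine similarity can be estimated from $b$-bit quantized random projections by summing the entries of a look-up table over the coordinates. Li, Mitzenmacher and Slawski showed that this matches the maximum likelihood estimator (MLE) if the table is tuned to the unknown similarity, which calls for a pilot estimate and a family of tables. We ask how much is lost if one table has to serve all similarities. The loss in variance is at most an absolute constant factor, for every $b$ and every choice of thresholds. A weighted Hamming distance achieves this, and so does the plain Euclidean distance with a non-monotone codebook. Monotone codebooks can lose a factor of order $2^{b/2}$, and tables based on the difference of bin indices a factor of order $b^2$. Both orders are sharp, the first for bounded thresholds. We also determine the Fisher information of every scalar quantizer up to absolute constants, and deduce a Johnson-Lindenstrauss-type bound for arbitrary thresholds.

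## 1 Introduction

Random projections (RPs) replace high-dimensional data by a few Gaussian linear measurements from which distances and inner products can be recovered approximately. Storage is reduced further if each measurement is quantized to $b$ bits. For $b=1$, the Hamming distance between two codes is a sufficient statistic for their cosine similarity $\rho$ (cf. [3]). One fixed, additive distance then extracts all the information at every $\rho$, which is a main reason why one-bit codes are convenient for search.

For $b\ge2$ the situation is less clear. Proposals include the Hamming distance [12], the $\ell_1$ distance between bin indices [9], plain and normalized inner products [13], and the MLE [8, 11]. Li, Mitzenmacher and Slawski [11] study the class of all estimators that sum a table over the coordinates. They find the best table for each $\rho$ and select among these tables with a pilot estimate. In a related one-sided problem, Li [10] observes that none of several simple estimators is close to optimal over the whole range of $\rho$. To our knowledge, it has not been asked how well the best *single* table can do.

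The question matters because a single table defines a distance that can be indexed and used for ranking, whereas a table selected anew for each pair does not. In the present paper, we answer it up to absolute constants. The entries below give the efficiency relative to the MLE of the best table in a class, at the least favorable similarity and thresholds.

| Class of tables | Efficiency |
|---|---|
| All tables | $\Theta(1)$ |
| Euclidean distance, free codebook | $\Theta(1)$ |
| Monotone function of the index difference, plus a sign term | $\Theta(b^{-2})$ |
| Euclidean distance, monotone codebook (bounded thresholds) | $\Theta(2^{-b/2})$ |

The difficulty comes from thresholds that are spread over many scales, as in floating-point formats. The positive result relies on the bins being intervals: without this property it fails already for $b=2$.

The analysis requires the Fisher information uniformly in the quantizer. In [11] it is shown to be of order $(1-\rho)^{-3/2}$ for a fixed quantizer as $\rho\to1$. We identify its order for all quantizers and all $\rho$ through a packing number of the thresholds. This also gives the number of projections needed for relative error, a question studied for dithered uniform quantizers in [7] and for one bit in [14].

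Several ideas are borrowed. Maximin efficiency is a classical criterion [4]. Our construction uses farthest-point ordering [5], weighted sums over nested partitions as in [6], and the superposition of scales from Assouad's embedding [1]. Non-monotone quantization maps appear in [2], and random binning in [16].

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. A subscript indicates dependence on a parameter. We write $\phi$ for the standard normal density, $\xi$ for a standard normal variable, $\mathbf 1\{\cdot\}$ for indicators, and a dot for $d/d\rho$.

**Supplement.** All proofs are given in the supplement following the references.

## 2 Single tables and the Fisher information of an arbitrary quantizer

**Setup.** We follow [11]. Two unit vectors with inner product $\rho\in[0,1)$ are projected on $k$ independent Gaussian directions. This yields $k$ independent copies of a standard bivariate normal pair $(Z,Z')$ with correlation $\rho$. A $b$-bit quantizer has thresholds
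$$\mathcal T=\{0,\pm t_1,\dots,\pm t_{K-1}\},\qquad K=2^{b-1},$$
which cut the line into $2^b$ bins. Only the bins of $Z$ and $Z'$ are observed. We denote by $I(\rho)$ the Fisher information of one such observation, and throughout we put
$$\sigma=\sqrt{1-\rho}.$$

A *table* is a non-constant function $w(z,z')$ that depends only on the two bins. Let $\theta(\rho)=\mathbf E_\rho w(Z,Z')$. The estimator $\widehat\rho_w$ averages $w$ over the $k$ coordinates and applies $\theta^{-1}$, truncating to $[0,1]$. By the delta method, its asymptotic variance is $\mathbf{Var}_\rho(w)/(k\dot\theta^2)$; see [11, Theorem 2]. That of the MLE is $1/(kI)$.

**Problem statement.** Define the efficiency of a table by
$$e(w;\rho)=\frac{\dot\theta(\rho)^2}{I(\rho)\,\mathbf{Var}_\rho(w)},\qquad e(w)=\inf_{0\le\rho<1}e(w;\rho).$$
The first quantity is the squared correlation between $w$ and the score, so it is at most one. If $e(w)>0$, then $\theta$ is strictly monotone, and neighbors can be ranked by the table sum without any inversion. We want to know how large $e(w)$ can be.

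**Proposition 1.** *Let $b\ge2$. No table has $e(w)=1$. If $w(z,z)$ is not constant in $z$, then $e(w)=0$.*

The second statement rules out the inner product of the quantized vectors, unless all codes have the same modulus. The average of the locally optimal tables over $\rho\in[0,1]$, suggested as a pilot in [11], is not a candidate either. Its entry for a cell with probability $\pi(\rho)$ is $\int_0^1\dot\pi/\pi$, which equals $-\infty$ off the diagonal.

**The benchmark.** Give a threshold $t$ the weight $g(t)=e^{-t^2/2}$, and let $g(S)=\sum_{t\in S}g(t)$. A set is *$\sigma$-separated* if its points are at mutual distance at least $\sigma$. Define
$$N(\sigma)=\max\{g(S):\ S\subset\mathcal T\text{ is }\sigma\text{-separated}\}.$$

**Theorem 1.** *For every $b$, every $\mathcal T$ and every $\rho\in[0,1)$,*
$$I(\rho)\asymp\frac{N(\sqrt{1-\rho})}{(1-\rho)^{3/2}}.$$

For a fixed quantizer, $N(\sigma)$ is eventually constant as $\sigma\to0$, and we recover the exponent $3/2$ of [11]. For uniform quantization with a fixed saturation level, $N(\sigma)$ is of order $\min\{2^b,1/\sigma\}$. The full-precision exponent $2$ thus gives way to $3/2$ near $1-\rho=4^{-b}$. For thresholds $\pm2^{-j}$, one finds $N(\sigma)\asymp\min\{2^b,\log(2/\sigma)\}$.

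## 3 A table that serves all similarities

Theorem 1 suggests that a good table should count each well-separated threshold about equally. Which thresholds are well separated depends on $\rho$, however. We resolve this by ordering them from coarse to fine and letting their influence decay slowly.

**Construction.** Let $S_0=\{0\}$. Obtain $S_{r+1}$ from $S_r$ by adding a pair $\pm t\in\mathcal T$ at maximum distance from $S_r$, until $\mathcal T$ is exhausted. We call these the *greedy sets*.

Fix $R\ge2$. Let $\mathcal T_m$ be the largest greedy set of weight at most $2R^m-1$, and let $M$ be the first index with $\mathcal T_M=\mathcal T$. Let $\chi_m$ be the $\pm1$-valued function that changes sign exactly on $\mathcal T_m$ and is positive just to the right of zero. Each $\chi_m$ is odd and constant on bins, and $\chi_0$ is the sign.

**Theorem 2.** *For every $b$ and every $\mathcal T$, each of the following tables satisfies $e(w)\ge c$.*

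*(a) With $R=2$, the weighted Hamming distance*
$$w(z,z')=\sum_{m=0}^M2^{-m/4}\,\mathbf 1\{\chi_m(z)\ne\chi_m(z')\}.$$

*(b) With $R=2^{13}$, the squared difference*
$$w(z,z')=(\psi(z)-\psi(z'))^2,\qquad \psi=\sum_{m=0}^M8^{-m}\chi_m.$$

In (a) we have $M\le b-1$. The data can therefore be stored in at most $b$ bit planes and compared by XOR and bit counts, with weights that do not depend on the quantizer. In (b), $\psi$ is a quantization map in the sense of [11], with the given thresholds and a positive codebook that is not monotone in general. The table sum is the squared Euclidean distance between the quantized vectors. We have not optimized the constants, and the one obtained for (b) is very small.

**Relative distance preservation.** It is suggested in [11] that a Johnson-Lindenstrauss-type bound may hold if $k$ is allowed to depend on the minimum distance. We can now give this dependence for every quantizer. Split the coordinates into $\lceil8\log(1/\delta)\rceil$ equal blocks, and let $\widehat\rho$ be the median of the block estimates for either table above.

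**Corollary 1.** *Let $0<\varepsilon\le c$ and $0<\delta\le1/8$. If*
$$k\ge C\,\frac{\log(1/\delta)}{\varepsilon^2\,\sigma N(\sigma)},$$
*then $|\widehat\rho-\rho|\le\varepsilon(1-\rho)$ with probability at least $1-\delta$. Conversely, any estimator with this guarantee at both $\rho$ and $\rho+3\varepsilon(1-\rho)$ needs $k$ of this order.*

The function $\sigma N(\sigma)$ is increasing up to a factor of two, by Lemma A.1(i). For $n$ points with non-negative similarities and minimum distance $\sqrt2\sigma_0$, a union bound thus shows that $C\log n/(\varepsilon^2\sigma_0N(\sigma_0))$ projections suffice.

**The role of intervals.** Theorem 2 does not extend to general partitions.

**Proposition 2.** *For every $\eta>0$, there is a partition of $\mathbb R$ into four measurable sets for which every table has $e(w)\le\eta$.*

## 4 The price of simpler tables

### 4.1 Monotone codebooks

Call $w=(\psi(z)-\psi(z'))^2$ a *monotone Euclidean table* if $\psi$ is non-decreasing. This includes every codebook that represents a bin by one of its own points.

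The *floating-point quantizer* with $p\le b-1$ mantissa bits has as its positive thresholds the $K-1$ largest numbers of the form $2^{-j}(1+i2^{-p})$, where $j\ge1$ and $0\le i<2^p$.

**Theorem 3.** *(a) If $\mathcal T\subset[-T,T]$, some monotone Euclidean table has $e(w)\ge c_T2^{-b/2}$.*

*(b) For the floating-point quantizer, every monotone Euclidean table has $e(w)\le C2^{-(b-p)/2}$.*

The two bounds match for $p=0$. For evenly spaced thresholds with a fixed saturation level, formula (6) in the supplement shows that an evenly spaced codebook already has efficiency bounded away from zero. The loss in (b) is caused by the presence of many scales.

### 4.2 Tables that ignore the thresholds

Let $\Delta(z,z')$ be the absolute difference of the two bin indices. An *index table* has the form
$$w=f(\Delta)+\lambda\,\mathbf 1\{\operatorname{sign}z\ne\operatorname{sign}z'\},\qquad f\text{ non-decreasing},\quad\lambda\ge0.$$
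The distances of [9, 12] are examples.

**Theorem 4.** *(a) The index table with $f(\Delta)=\log(1+\Delta)$ and $\lambda=1$ has $e(w)\ge c/b^2$ for every $b$-bit quantizer.*

*(b) For every index table, there is a $b$-bit quantizer with $e(w)\le C/b^2$.*

## 5 Conclusion

For any scalar quantizer, one additive distance retains a constant fraction of the Fisher information at all non-negative similarities. A pilot estimate or a likelihood maximization can thus improve the variance by at most a constant factor. Our results concern orders of magnitude, and we report no experiments. The best constant for a given quantizer, which decides the matter in practice for small $b$, remains to be determined.

---

# Supplement: Proofs

## A Preparations

We use two representations of $(Z,Z')$.

- The variables $U=(Z+Z')/2$ and $V=(Z-Z')/2=\sigma\xi/\sqrt2$ are independent. The variance of $U$ lies in $[1/2,1]$, and its Fisher information is at most $1/2$. The score of $V$ is $(1-\xi^2)/(2\sigma^2)$.
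- Given a variable $X\sim N(0,\rho)$, the variables $Z,Z'$ are independent $N(X,\sigma^2)$.

Plackett's identity [15] states that $\frac d{d\rho}\mathbf P(Z>s,Z'>t)=\phi_\rho(s,t)$, where $\phi_\rho$ is the joint density:
$$\phi_\rho(s,t)=\frac{\exp\left(-\frac{(s+t)^2}{4(1+\rho)}-\frac{(s-t)^2}{4\sigma^2}\right)}{2\pi\sigma\sqrt{1+\rho}}=\frac1{\sigma^2}\,\mathbf E\left[\phi\Big(\frac{s-X}\sigma\Big)\phi\Big(\frac{t-X}\sigma\Big)\right].\tag{1}$$

For a step function $\psi$ with jumps $j_t$, put
$$D\psi(x)=\sum_tj_t\,\phi\Big(\frac{t-x}\sigma\Big)=\mathbf E[\xi\,\psi(x+\sigma\xi)].$$
Then $|D\psi|\le\sup|\psi|$, and
$$\frac d{d\rho}\mathbf E_\rho[\psi(Z)\psi(Z')]=\sum_{s,t}j_sj_t\,\phi_\rho(s,t)=\sigma^{-2}\,\mathbf E[D\psi(X)^2].\tag{2}$$
For the table $(\psi(z)-\psi(z'))^2$, the quantity $-\dot\theta$ equals twice (2).

Let $S(\sigma)$ be the first greedy set from which every threshold has distance less than $\sigma$. It is $\sigma$-separated. Indeed, each added point had distance at least $\sigma$ from all earlier ones, including zero, and hence also from its mirror image.

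We say that a set *splits* the pair if it has a point between $Z$ and $Z'$.

**Lemma A.1.** *Let $0<\sigma\le1$.*

*(i) $N$ is non-increasing, $N(\sigma)\le jN(j\sigma)$ for integers $j\ge1$, and $1\le N(\sigma)\le C/\sigma$.*

*(ii) In a $\sigma$-separated set, the points with $|t|>1/\sigma$ have total weight at most $4$. If the set contains zero, the remaining points thus carry at least a fifth of its weight.*

*(iii) $g(S(5\sigma))\ge cN(\sigma)$.*

*(iv) $\mathbf P(\operatorname{dist}(U,\mathcal T)\le u\sigma)\le Cu\sigma N(\sigma)$ for $u\ge1$. The set $\mathcal T$ splits the pair with probability at most $C\sigma N(\sigma)$.*

*(v) If $\rho\ge1/2$ and $|t|\le L/\sigma$, the density of $X$ is at least $c_L\,g(t)$ on $[t-2\sigma,t+2\sigma]$.*

*Proof.* (i) Taking every $j$-th point divides a $\sigma$-separated set into $j$ sets that are $j\sigma$-separated. The last two bounds follow from $0\in\mathcal T$ and comparison with $\int g$.

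(ii) Each tail contributes at most $g(1/\sigma)+\sigma^{-1}\int_{1/\sigma}^\infty g\le2$.

(iii) Take a set attaining $N(\sigma)$. Each of its points $t$ with $|t|\le1/\sigma$ is within $5\sigma$ of some $s\in S(5\sigma)$, and then $g(t)\le Cg(s)$. Each $s$ is used at most eleven times. By (ii), the other points weigh at most $4\le4g(S(5\sigma))$.

(iv) If $\operatorname{dist}(U,\mathcal T)\le\sigma$, then $U$ is within $2\sigma$ of some $s\in S(\sigma)$. At such points of $[-1/\sigma,1/\sigma]$, the density of $U$ is at most $Cg(s)$. Also $\mathbf P(|U|>1/\sigma)\le\sigma$. This proves the case $u=1$, using only that $\mathbf{Var}(U)\in[1/2,1]$. For $u\sigma\le1$, apply it at scale $u\sigma$ and use (i). For $u\sigma>1$ the bound is trivial. Finally, a split requires $\operatorname{dist}(U,\mathcal T)\le|V|$, so the second claim follows by conditioning on $V$.

(v) On this interval, $x^2/\rho-t^2=(x^2-t^2)+x^2\sigma^2/\rho$ is bounded in terms of $L$. $\square$

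## B Proof of Proposition 1

In this section, constants may depend on the quantizer and the table.

Suppose that $e(w)=1$. Then the score is an affine function of $w$ at every $\rho$. For any two cells it follows that
$$\log(\pi_\ell/\pi_{\ell'})=(w_\ell-w_{\ell'})\,h(\rho)+\text{const},$$
with a common function $h$. As $\sigma\to0$, a diagonal cell has probability of order one, and a cell of two adjacent bins has probability of order $\sigma$. Hence $h=O(\log(1/\sigma))$. But a cell of two non-adjacent bins has probability at most $Ce^{-c/\sigma^2}$, a contradiction.

If $w(z,z)$ is not constant, then $\mathbf{Var}_\rho(w)$ has a positive limit as $\rho\to1$. By (1), $|\dot\theta|\le C/\sigma$. The signs alone give $I\ge c\sigma^{-3}$. Therefore $e(w;\rho)=O(\sigma)$. $\square$

## C Proof of Theorem 1

Revealing $U$ in addition to the bins can only increase the information. Condition on $U$ and let $d=\operatorname{dist}(U,\mathcal T)$. The bins are then determined by $V\mathbf 1_E$, where $E=\{|V|\ge d\}$. With $s=(1-\xi^2)/(2\sigma^2)$, the information in this censored variable is
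$$\mathbf E[s^2\mathbf 1_E]+\frac{\mathbf E[s\mathbf 1_E]^2}{1-\mathbf P(E)}.$$
It never exceeds $\mathbf Es^2=1/(2\sigma^4)$. For $d\ge\sigma$, Gaussian tail bounds apply. In both cases it is at most $C\sigma^{-4}e^{-d/\sigma}$. By Lemma A.1(iv),
$$I(\rho)\le\tfrac12+C\sigma^{-4}\,\mathbf Ee^{-d/\sigma}\le CN(\sigma)\sigma^{-3}.\tag{3}$$

The matching lower bound follows from $I\ge\dot\theta^2/\mathbf{Var}(w)$ and the estimates (5) below, whose proof does not use Theorem 1. $\square$

## D Proof of Theorem 2

Put $a=2^{-1/8}$ in case (a) and $a=1/8$ in case (b). In both cases $a^4R>1$.

Fix $\rho$, and let $m\le M$ be the largest index with $\mathcal T_m\subset S(5\sigma)$. Then $\mathcal T_m$ is $5\sigma$-separated, and
$$g(\mathcal T_m)\asymp R^m\asymp N(\sigma).\tag{4}$$

To see this, note that each greedy step adds weight at most two. So $g(\mathcal T_m)>2R^m-3$ if $0<m<M$, while $g(\mathcal T_M)>2R^{M-1}-1$ if $M>0$. In all cases $R^{m-1}\le g(\mathcal T_m)\le N(\sigma)$. Conversely, the greedy sets are nested, so the maximality of $m$ gives $g(S(5\sigma))\le2R^{m+1}$. Lemma A.1(iii) completes the proof of (4).

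We shall prove that
$$\mathbf E_\rho w^2\le Ca^{4m}\sigma N(\sigma),\qquad-\dot\theta(\rho)\ge c\,a^{2m}N(\sigma)/\sigma.\tag{5}$$
Together with (3), this gives $e(w;\rho)\ge c$.

**The second moment.** If $l$ is the first level at which $\mathcal T_l$ splits the pair, then $w\le Ca^{2l}$. If there is no such level, then $w=0$. Lemma A.1(iv), applied to $\mathcal T_l$, bounds the probability that $\mathcal T_l$ splits the pair by $C\sigma R^l$. Applying the lemma also to $\mathcal T$, we obtain
$$\mathbf Ew^2\le C\sigma\sum_{l\le m}(a^4R)^l+Ca^{4m}\sigma N(\sigma).$$
The sum is of the order of its last term, so (4) gives the first part of (5).

**The derivative for $\rho<1/2$.** Here $\sigma\asymp N(\sigma)\asymp1$, so it suffices to show that $-\dot\theta\ge c$. For $|x|\le\sigma/4$, we have $D\chi_0(x)\ge2\phi(1/4)$. In case (b), it follows that $D\psi(x)\ge2\phi(1/4)-1/7>0$. Since $\mathbf P(|X|\le\sigma/4)\ge c$, the claim follows from (2). In case (a), we also use that by (2) every level contributes a non-negative amount to $-\dot\theta$.

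**The derivative for $\rho\ge1/2$, case (a).** We shall use the numerical bounds
$$\phi(1/4)>0.38,\qquad2\sum_{i\ge1}e^{5i}\phi(5i-1/4)<0.01.$$
The jumps of $\chi_m$ have modulus two and are $5\sigma$-separated. Hence $|D\chi_m|\ge1/2$ within distance $\sigma/4$ of $\mathcal T_m$. By Lemma A.1(ii) and (v),
$$\mathbf E[D\chi_m(X)^2]\ge c\,\sigma g(\mathcal T_m).$$
Keeping only level $m$ in $-\dot\theta$ and using (4), we obtain (5).

**The derivative for $\rho\ge1/2$, case (b).** We must now exclude cancellation between levels. Let $j_t$, $t\in\mathcal T_m$, be the jumps of $\psi_m=\sum_{l\le m}a^l\chi_l$. If $t$ first appears at level $l$, then $j_t=\sum_{i=l}^m\pm2a^i$. Therefore
$$\tfrac{12}7a^m\le|j_t|\le\tfrac{16}7,\qquad\sup|\psi-\psi_m|\le\tfrac17a^m\le\tfrac1{12}|j_t|.$$

Call $s\in\mathcal T_m$ *dominant* if $|j_t|\le|j_s|e^{|t-s|/\sigma}$ for all $t\in\mathcal T_m$. The function $e^u\phi(u-1/4)$ decreases for $u\ge5$. So if $s$ is dominant and $|x-s|\le\sigma/4$, separation and the numerical bounds give
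$$|D\psi(x)|\ge\left(0.38-0.01-\tfrac1{12}\right)|j_s|\ge|j_s|/4.$$

Assign each $t\in\mathcal T_m$ with $|t|\le1/\sigma$ to a point $s\in\mathcal T_m$ that maximizes $|j_s|e^{-|s-t|/\sigma}$. By the triangle inequality, $s$ is dominant. Moreover,
$$|j_t|\le|j_s|e^{-|s-t|/\sigma}.$$
Since $a^{-m}\le R^m\le C/\sigma$, this forces $|s-t|\le\sigma\log(C/\sigma)\le C$. Consequently $|s|\le C/\sigma$ and $g(t)\le Cg(s)e^{|s-t|/\sigma}$. Summing over the points assigned to a given $s$, we find
$$\sum_tj_t^2g(t)\le Cj_s^2g(s)\sum_te^{-|s-t|/\sigma}\le Cj_s^2g(s).$$

We now sum over all $s$ that receive a point. By Lemma A.1(v) and (ii),
$$\mathbf E[D\psi(X)^2]\ge c\sigma\sum_sj_s^2g(s)\ge c\sigma\sum_{t\in\mathcal T_m,\ |t|\le1/\sigma}j_t^2g(t)\ge c\sigma a^{2m}g(\mathcal T_m).$$
In view of (2) and (4), this proves (5). $\square$

## E Proof of Corollary 1

By (4) and Lemma A.1(i), both $N(\sigma)$ and $a^{2m}$ change by bounded factors when $\sigma$ changes by a factor of at most two. By (5), moving $\rho$ by $\varepsilon\sigma^2$ within $[0,1)$ therefore changes $\theta$ by at least $c\varepsilon a^{2m}\sigma N(\sigma)$. An error that would leave $[0,1]$ is excluded by truncation.

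The average over a block of size $k_0$ has variance at most $Ca^{4m}\sigma N(\sigma)/k_0$. If $k_0\ge C/(\varepsilon^2\sigma N(\sigma))$, Chebyshev's inequality shows that a block fails with probability at most $1/4$. By Hoeffding's inequality, the median fails with probability at most $\delta$.

For the converse, let $\rho'=\rho+3\varepsilon\sigma^2$. The two intervals of admissible estimates are disjoint, so the estimator yields a test whose error probabilities sum to at most $2\delta$. By (3), the Hellinger affinity for one observation satisfies
$$\alpha\ge1-\frac18\Big(\int_\rho^{\rho'}\sqrt I\Big)^2\ge1-C\varepsilon^2\sigma N(\sigma)\ge\frac12.$$
The error probabilities of any test sum to at least $\alpha^{2k}/2$. Taking logarithms gives the claim. $\square$

## F Proof of Proposition 2

It suffices to obtain the bound $C\eta$ for small $\eta$. Write $\{\cdot\}$ for the fractional part, and define six digits
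$$d_i(z)=\mathbf 1\big\{\{\Lambda^iz\}<\gamma_i\big\},\qquad(\gamma_1,\dots,\gamma_6)=\left(\tfrac12,\tfrac12,\tfrac14,\eta,\eta^3,\tfrac14\right).$$
The code consists of the two bits $d_1\oplus d_3\oplus d_6$ and $d_2\oplus d_4\oplus d_5$. Let $\alpha$ and $\beta$ indicate that the first and the second bit, respectively, differ between $Z$ and $Z'$.

Take $\sigma=\Lambda^{-j}$ with $j\in\{3,5\}$, and let $\Lambda\to\infty$. Gaussian characteristic functions show that the variables $\{\Lambda^iZ\}$, $i\le6$, and $\{\Lambda^iZ'\}$, $i>j$, become uniform and independent of each other and of $\xi$. Hence the cell probabilities converge, and so do their derivatives multiplied by $\sigma^2$.

In the limit, digits $i<j$ agree at $Z$ and $Z'$, and digits $i>j$ are independent. Only digit $j$ depends on $\xi$. Given $\xi$, its probability of disagreement is a non-negative Fourier series in terms $1-\cos\omega\xi$. Each such term is positively correlated with $\xi^2$, so the limiting score is not zero. Because of $d_1$ and $d_2$, the code of $Z$ is uniform and independent of $(\alpha,\beta,\xi)$. The indicators $\alpha,\beta$ are independent, with $\mathbf P(\alpha=1)\in[3/8,5/8]$. Further:

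- For $j=5$, we have $0<\mathbf P(\beta=1)\le2\eta^3$, and the score is a multiple of $\beta-\mathbf E\beta$.
- For $j=3$, we have $\mathbf P(\beta=1)\asymp\eta$, and the score is a multiple of $\alpha-\mathbf E\alpha$.

Suppose that tables with $e(w)\ge e_0>0$ exist for arbitrarily large $\Lambda$. Center and normalize their entries, and pass to a convergent subsequence. All limiting cell probabilities are positive, so the limit table has squared correlation at least $e_0$ with the score in both models. Averaging it over the code of $Z$ preserves the covariances and does not increase the variances. We may thus assume that
$$w=x\alpha+\beta(y+y'\alpha).$$

Put $Y=|y|+|y'|$. For $j=5$, the variance of $w$ is at least $cx^2$, which gives $e_0x^2\le C\eta^3Y^2$. For $j=3$, it is at least $c\eta Y^2$, which gives $e_0\eta Y^2\le C(x^2+\eta^2Y^2)$. Use the first inequality if $|x|\ge\eta Y$ and the second otherwise. In either case $e_0\le C\eta$. $\square$

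## G Proof of Theorem 3

Divide the line into windows $[i\sigma,(i+1)\sigma)$, and let $\nu_i\ge0$ be the total jump of $\psi$ in window $i$. We first show that for $\mathcal T\subset[-T,T]$,
$$e(w;\rho)\asymp_T\frac1{N(\sigma)}\cdot\frac{(\sum_i\nu_i^2)^2}{\sum_i\nu_i^4}.\tag{6}$$

All terms of the double sum in (2) are non-negative. By (1), $\phi_\rho(s,t)\le C\sigma^{-1}e^{-(s-t)^2/(4\sigma^2)}$, and $\phi_\rho(s,t)\ge c_T/\sigma$ for thresholds in the same window. Hence $|\dot\theta|\asymp_T\sigma^{-1}\sum\nu_i^2$.

The interval between $Z$ and $Z'$ meets at most $2+2|V|/\sigma$ windows. Given $V$, it meets a specified window with probability at most $C(\sigma+|V|)$. Hölder's inequality thus gives $\mathbf Ew^2\le C\sigma\sum\nu_i^4$. The interval covers any specified non-empty window with probability at least $c_T\sigma$, so $\mathbf Ew^2\ge c_T\sigma\sum\nu_i^4$. Finally,
$$\mathbf{Var}(w)\ge\mathbf P(w=0)\,\mathbf Ew^2\ge\mathbf P(Z>T,Z'>T)\,\mathbf Ew^2\ge c_T\,\mathbf Ew^2.$$
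Now (6) follows from Theorem 1.

**(a)** Let $S$ be the largest greedy set with at most $2^{b/2}$ points, so that $|S|\asymp2^{b/2}$. Let $\psi$ be odd with unit jumps on $S$.

If $S$ is $\sigma$-separated, the second factor in (6) equals $|S|$, while $N(\sigma)\le2^b$. Otherwise $S\supset S(5\sigma)$, so $N(\sigma)\le C|S|$ by Lemma A.1(iii), while the second factor is at least one. In both cases $e(w;\rho)\ge c_T2^{-b/2}$.

**(b)** We may assume that $b-p$ is large. Let $n=\lceil2^{(b-p)/2}\rceil$ and $\sigma=2^{-n-p}$. Call a threshold *inner* if it lies in $[-2^{-n},2^{-n})$, and *outer* otherwise. The inner thresholds lie in $2^{p+1}$ windows. The outer ones are $\sigma$-separated, and their number is of order $n2^p$. In particular, $N(\sigma)\ge cn2^p$.

Let $A$ be the sum of the squared outer jumps, and let $B$ be the sum of $\nu_i^2$ over the inner windows.

If $B\ge A$, the Cauchy-Schwarz inequality bounds the second factor in (6) by $4\cdot2^{p+1}$. Hence $e(w)\le C/n$.

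If $A>B$, apply (6) at a scale below the smallest gap between thresholds, where $N\asymp2^b$. Since the jumps are non-negative, the squared inner jumps sum to at most $B<A$. The second factor is therefore at most four times the number of outer thresholds. Hence $e(w)\le Cn2^{p-b}$.

Both bounds are of order $2^{-(b-p)/2}$. $\square$

## H Proof of Theorem 4

**(a)** Since $w\le(b+1)\mathbf 1\{\Delta>0\}$, Lemma A.1(iv) gives $\mathbf Ew^2\le Cb^2\sigma N(\sigma)$. By (3), it remains to show that $-\dot\theta\ge cN(\sigma)/\sigma$.

We use the identity
$$\log(1+\Delta)=\int_0^\infty(1-e^{-u\Delta})\,e^{-u}\,\frac{du}u.$$
Let $\mathcal R_u$ retain each threshold independently with probability $1-e^{-u}$. Then $e^{-u\Delta}$ is the probability that the two arguments lie in the same bin of $\mathcal R_u$. By (2), the logarithmic term contributes $\sigma^{-2}\mathbf E\Gamma(X)$ to $-\dot\theta$, where
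$$\Gamma(x)=\int_0^\infty\mathbf E\sum_{J\text{ bin of }\mathcal R_u}\big(D\mathbf 1_J(x)\big)^2\,e^{-u}\,\frac{du}u\ \ge0.$$
The sign term contributes at least $1/\pi$, which settles the case $\rho<1/2$.

Let $\rho\ge1/2$ and $t\in\mathcal T$. Of the two windows $[t-\sigma,t)$ and $[t,t+\sigma)$, let $W$ be one containing the larger number $n\ge1$ of thresholds, and let $W'$ be the other. For $1/(2n)\le u\le1/n$, the set $\mathcal R_u$ meets $W$ and misses $W'$ with probability at least $(1-e^{-1/2})e^{-1}$.

On this event, $\mathcal R_u$ has a bin $J$ of length at least $\sigma$ with an endpoint $s\in W$. For $|x-s|\le\sigma/4$, we then have $|D\mathbf 1_J(x)|\ge\phi(1/4)-\phi(3/4)$. Integrating over $x$ and $u$ yields
$$\int_{t-2\sigma}^{t+2\sigma}\Gamma(x)\,dx\ge c\sigma.$$
Sum over $t\in S(5\sigma)$ with $|t|\le1/\sigma$. By Lemma A.1(ii), (iii) and (v), we obtain $\mathbf E\Gamma(X)\ge c\sigma N(\sigma)$, as required.

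**(b)** We may assume that $f(0)=0$ and that $b$ is large. If $f(1)=\lambda=0$, the table vanishes outside an event of probability $O(e^{-c'/\sigma^2})$, with $c'$ depending on the quantizer. The Cauchy-Schwarz inequality then gives $e(w)=0$. We exclude this case from now on.

*A scaling limit.* Let $\mathcal A\ni0$ be a symmetric set of at most $2^b-1$ points. Use the thresholds $\sigma\mathcal A$, and place any remaining ones beyond $\pm1/\sigma$. For the unscaled thresholds $\mathcal A$, define
$$H_r(v)=\int_{\mathbb R}w(x,x+v)^r\,dx,\qquad\mathsf D=\mathbf E\big[(\xi^2-1)H_1(\sqrt2|\xi|)\big],\qquad\mathsf V=\mathbf EH_2(\sqrt2|\xi|).$$
Let $\mathsf P$ be the largest size of a $1$-separated subset of $\mathcal A$.

Write $\dot\theta$ as the expectation of $w$ times the score of $(U,V)$, and rescale $U$ by $\sigma$. As $\sigma\to0$, dominated convergence gives
$$-\sigma\dot\theta\to\phi(0)\mathsf D/2,\qquad\mathbf{Var}(w)/\sigma\to\phi(0)\mathsf V.$$
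By Theorem 1, the infimum of $e(w)$ over quantizers is therefore at most
$$C\,\mathsf D^2/(\mathsf P\,\mathsf V).\tag{7}$$

If $\mathcal A$ consists of pieces that are moved far apart, then $\mathsf D,\mathsf V,\mathsf P$ become additive over the pieces. A cluster of $n$ points shrinking to a point contributes $\kappa f(n)$ to $\mathsf D$ and $\kappa f(n)^2$ to $\mathsf V$, where $\kappa=\sqrt2\,\mathbf E|\xi|$. The same holds for the piece $\{0\}$ with $f(1)+\lambda$ in place of $f(n)$.

Put $n_0=2^{b-3}$ and $h=\max\{f(n_0),\,f(1)+\lambda\}$.

*Case 1: $h\ge b^2f(1)$.* Take the piece $\{0\}$, two clusters of $n_0$ points, and $2b^2$ single points. Then $|\mathsf D|\le Ch$, $\mathsf V\ge ch^2$ and $\mathsf P\ge b^2$. So (7) is at most $C/b^2$.

*Case 2: $h<b^2f(1)$.* Normalize so that $f(1)=1$. All pieces will have at most $n_0$ points, so we may take $f$ to be constant beyond $n_0$. Extend $f$ to $[0,\infty)$ by linear interpolation, and let
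$$F(u)=\mathbf Ef(e^u\sqrt2|\xi|),\qquad\text{so that}\qquad F'(u)=\mathbf E\big[(\xi^2-1)f(e^u\sqrt2|\xi|)\big].$$
The function $F$ is non-decreasing, with $c\le F(u)\le b^2$ for $u\ge0$.

Consider a grid of spacing $e^{-u}\le1$ filling an interval of length $L$. A uniformly shifted interval of length $v$ contains either $\lfloor e^uv\rfloor$ or $\lceil e^uv\rceil$ points of the infinite grid, with mean $e^uv$. Allowing for the ends of the grid, we get
$$H_1(v)=Lf(e^uv)+O(b^2(1+v)),\qquad H_2(v)\ge Lf(e^uv)^2-O(b^4(1+v)).$$
The grid thus contributes $LF'(u)+O(b^2)$ to $\mathsf D$, at least $LF(u)^2-O(b^4)$ to $\mathsf V$, and at least $L/2$ to $\mathsf P$.

Let $u_0=b/8$ and $F_0=F(u_0)$. Apply the mean value theorem to $F$ on $[0,u_0]$ and to $1/F$ on $[u_0,2u_0]$. This gives points $u_1,u_2$ in these intervals with
$$F'(u_1)\le\frac{F_0}{u_0},\qquad F'(u_2)\le\frac{F(u_2)^2}{F_0u_0}.$$

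Set $L_2=b^6$ and $L_1=L_2F(u_2)^2/F_0^2$, so that $b^6\le L_1\le Cb^{10}$. Take the piece $\{0\}$, the grids with parameters $(u_1,L_1)$ and $(u_2,L_2)$, and their mirror images. Each grid has at most $Cb^{10}e^{b/4}\le n_0$ points. We obtain
$$|\mathsf D|\le CL_1F_0/b,\qquad\mathsf V\ge cL_1F_0^2,\qquad\mathsf P\ge L_1/2.$$
Again (7) is at most $C/b^2$. $\square$
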